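# Random Features Yield Near-Maximum Matchings at Nearly Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato, Yamada and Kashima proved that graph neural networks with random node features can approximate maximum matching within a factor $1+\varepsilon$ on all graphs of maximum degree $\Delta$, whatever their size. They did not bound the number of layers. The best bound we know of, obtained from distributed algorithms, is $\tilde O(\varepsilon^{-3}\log\Delta)$, while $\Omega(1/\varepsilon)$ layers are necessary. In this paper, we prove that $O(\varepsilon^{-1}\log^8(1/\varepsilon)\log\Delta)$ layers suffice on general graphs, with no relation assumed between $\varepsilon$ and $\Delta$. For every fixed degree bound, this determines the optimal depth up to a polylogarithmic factor. The same bound holds for the number of rounds in the distributed LOCAL model.

## 1 Introduction

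A message-passing graph neural network (GNN) with $T$ layers decides the output of each node from its $T$-hop neighborhood. It is therefore a distributed local algorithm, and without symmetry breaking it solves combinatorial problems poorly [19]. Sato, Yamada and Kashima [20] gave each node an independent random feature and called the resulting graph isomorphism networks rGINs. They proved approximation guarantees for dominating sets and for matchings. For matchings, one network achieves the ratio $1+\varepsilon$ on all graphs of maximum degree $\Delta$. This ratio cannot be improved, but their theorem leaves open how deep the network must be.

In this paper, we strengthen their matching theorem by attaining the ratio $1+\varepsilon$ at depth
$$O\big(\varepsilon^{-1}\log^8(1/\varepsilon)\,\log\Delta\big).$$
As in [20], the features have constant support, the output is always a matching, and the parameters do not depend on the size of the graph. Table 1 compares this with earlier bounds. For fixed $\Delta$, the optimal depth was known to lie between $\Omega(\varepsilon^{-1})$ and $\tilde O(\varepsilon^{-3})$. We show that it is $\tilde\Theta(\varepsilon^{-1})$.

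**Table 1.** Layers, or rounds, for a $(1+\varepsilon)$-approximate maximum matching in general graphs of unbounded size, with constant failure probability.

| Source | Bound |
|---|---|
| Sato et al. [20] | an unspecified function of $\varepsilon$ and $\Delta$ |
| Bar-Yehuda et al. [3] | $O(\log\Delta/\log\log\Delta)$ for constant $\varepsilon$ |
| Harris [11] | $\tilde O(\varepsilon^{-3}\log\Delta)$ |
| **This work** | $O(\varepsilon^{-1}\log^8(1/\varepsilon)\log\Delta)$ |
| Lower bounds [4, 13] | $\Omega(\varepsilon^{-1}+\log\Delta/\log\log\Delta)$ |

## 2 Related Work

Random features make GNNs universal on graphs of bounded size [24]. Nerem et al. [17] study their expressive power across graph sizes. The matching network of [20] simulates the constant-time algorithm of Nguyen and Onak [18].

In distributed computing, Lotker et al. [14], Even et al. [8] and Bar-Yehuda et al. [3] gave $(1+\varepsilon)$-approximations based on short augmenting paths. Graph decomposition gives a nearly linear dependence on $1/\varepsilon$, but costs a factor $\log n$ on $n$-node graphs [5], which a network of fixed depth cannot afford. For regular graphs, Khoury et al. [12] need $O(\varepsilon^{-5}\log(1/\varepsilon))$ rounds.

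Fractional and bipartite matchings are easier, because they involve no odd-set constraints. Ahmadi et al. [1] compute fractional matchings in $O(\varepsilon^{-2}\log\Delta)$ rounds. For bipartite graphs, Assadi et al. [2] use $\tilde O(1/\varepsilon)$ streaming passes, and Cohen and Roghani [6] use $\Delta^{O(1/\varepsilon)}$ local queries.

**The algorithm of Harris.** The closest result is that of Harris [11], who uses
$$\tilde O\big(\varepsilon^{-3}\log\Delta+\varepsilon^{-3}\log\log\tfrac1\delta+\varepsilon^{-2}(\log\log\tfrac1\delta)^2\big)$$
rounds for failure probability $\delta$. His algorithm also handles weights, which ours does not. It treats augmenting paths as the edges of a hypergraph and repeatedly finds a hypergraph matching. We instead make the graph nearly bipartite while preserving most of its capacity for augmentation.

**Borrowed tools.** Our optimization method is Sherman's area-convex dual extrapolation [21], with a regularizer adapted to our setting and an inner loop analyzed as in [15]. Describing the odd-set constraints at a fixed matching by a compact linear program is an idea of Ventura and Eisenbrand [22]. We use Edmonds' primal-dual search [7, 10], and its description through alternating distances is in the spirit of Micali and Vazirani [16]. The bipartite rounding follows [9, 1], and we do not claim the bipartite case as a contribution.

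## 3 Background and Notations

The input graph is $G=(V,E)$. We write $\nu(H)$ for the matching number of $H$, and $\nu=\nu(G)$. For a vector $x$, let $x(F)=\sum_{e\in F}x_e$. Let $u_+=\max(u,0)$, and let $\log$ have base two.

**Assumption (Bounded-Degree Graphs).** Let $\Delta\ge2$. Inputs belong to the set $\mathcal F(\Delta)$ of connected simple graphs with at least one edge and maximum degree at most $\Delta$.

**Definition (Rounds).** In the LOCAL model, nodes have distinct identifiers and private randomness. In one round, they compute freely and exchange arbitrary messages with their neighbors. Our algorithms do not know $|V|$. They resolve all arbitrary choices using only the order of the identifiers.

**Definition (Alternating Paths).** Fix a matching $M$ in a multigraph $H$. A node is *free* if $M$ does not cover it. Otherwise $v'$ denotes the mate of $v$. All paths are simple. An *augmenting path* is an alternating path between two distinct free nodes. An *even path to $v$* is an alternating path from a free node to $v$ with an even number of edges, possibly zero. Let $|P|$ be the number of unmatched edges of $P$. For costs $c$ on unmatched edges and prices $p$ on nodes, $c(P)$ and $p(P)$ are the sums along $P$.

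**Definition (Packings).** A *packing* gives weights $f_P\ge0$ to augmenting paths, with total weight at most one through each node. Let $W(c)$ be the maximum of $\sum_Pf_P(1-c(P))$ over packings. By linear programming duality,
$$W(c)=\min\{p(V)\;:\;p\ge0,\ \ c(P)+p(P)\ge1\text{ for all augmenting }P\}.\tag{1}$$
The unmatched edges of a packing form a fractional matching, so
$$\sum_Pf_P|P|\le2\nu(H).\tag{2}$$

**Definition (Instances).** Let $M$ be a matching of $G$. A *cell* is a matched pair or a free node. An *instance* is a pair $(H,\sigma)$ with the following properties.

- $H$ arises from $G$ by deleting unmatched edges and moving ends of unmatched edges within their cells, and $\nu(H)\le\nu$.
- The coloring $\sigma:V\to\{\pm1\}$ is $+1$ on free nodes and gives opposite colors to mates.

Such an $H$ has maximum degree at most $2\Delta$, and a round on $H$ takes $O(1)$ rounds on $G$. Let $c_\kappa$ be $1/L+\kappa$ on monochromatic edges and $1/L$ on the other unmatched edges, where $L$ is fixed below. Put $W_\kappa(H,\sigma)=W(c_\kappa)$.

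**rGINs.** A GIN layer [23] applies a multilayer perceptron to a multiple of a node's state plus the sum of its neighbors' states. An rGIN [20] is a GIN whose input includes independent features $r_v\sim\mu$. From the final embeddings $\boldsymbol z_v$, it outputs
$$\mathrm{rGIN}_E(G,\mu,\boldsymbol\theta)=\{uv\in E:\boldsymbol z_u^\top\boldsymbol z_v>0.5\}.$$
Its *depth* is the number of message-passing layers.

## 4 Main Results

Let $L$ be a sufficiently large power of two and $\ell=\log L$. Let $1/\gamma$ be the power of two in $[100\ell,200\ell)$, and put $\mathcal R=L\ell^3\log\Delta$. All implicit constants are absolute. The proofs are in Appendix B.

**Intuitive Explanation.** In bipartite graphs, a first-order method followed by rounding needs only about $1/\varepsilon$ rounds. In general graphs, both steps are obstructed by blossoms, whose diameter can itself be about $1/\varepsilon$.

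For the first step, we replace the dual variable of a blossom by one potential at each of its nodes, indexed by its base. Every constraint then involves only adjacent cells. A node may carry exponentially many potentials, but they have bounded sum, and a short path tests only $O(L)$ of them. This keeps the number of iterations nearly linear in $L$.

For the second step, we use the dual solution to recolor the graph. The beginning and the end of a typical augmenting path become properly colored, and only a short middle part keeps its old colors. After $O(\ell)$ repetitions, a constant fraction of the packing has just one monochromatic edge per path. Sampling these edges leaves a bipartite problem.

> **Algorithm 1: One phase.** Input: a matching $M$ of $G$.
> 1. Set $H=G$ and choose any coloring $\sigma$ that makes $(H,\sigma)$ an instance.
> 2. For $\kappa=1/L,\,2/L,\,4/L,\dots,8\gamma$, replace $(H,\sigma)$ by the instance of Lemma 4.4.
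> 3. Find a matching of $H$ by Lemma 4.5, lift it back to $G$, and return it.

**Local Convex Optimization.** The running time of the following solver does not depend on the dimension of the variables.

**Lemma 4.1.** *Let $H$ be a multigraph of maximum degree $O(\Delta)$. Let $Y$ be a product of nonempty compact convex sets, called blocks. Each block is stored at a node and consists of finite-dimensional nonnegative vectors of $\ell_1$-norm $O(1)$. Let $\phi$ be a linear function whose coefficients are stored with the blocks. Suppose that each edge $e$ knows a function*
$$h_e(y)=\max_{s\in S_e}\langle s,y^e\rangle-c_e,$$
*where $y^e$ consists of $O(1)$ blocks stored within $O(1)$ rounds of $e$, and $S_e$ is a compact convex set on which $\|s\|_\infty=O(1)$ and $\|s\|_1=O(L)$. In $O(\mathcal R)$ rounds one can compute $\bar y\in Y$, edge values $\bar x_e\in[0,2]$ and node values $\xi_v\ge0$ such that $h_{uv}(\bar y)\le\xi_u+\xi_v$ for every edge and*
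$$\phi(\bar y)+\sum_v\xi_v\le\phi(y)+\sum_e\bar x_eh_e(y)+\frac{\nu(H)}L\qquad\text{for all }y\in Y.$$

**Lemma 4.2.** *In a bipartite multigraph $H$ of maximum degree $O(\Delta)$, a matching of expected size at least $(1-O(\ell/L))\nu(H)$ can be computed in $O(\mathcal R)$ rounds.*

**Pricing Augmenting Paths.** The solver also applies to (1) in general graphs.

**Lemma 4.3.** *Given an instance and costs $c\ge1/L$, one can compute in $O(\mathcal R)$ rounds prices $p$ that are feasible in (1), and values $\bar x_e\in[0,2]$ on the unmatched edges, such that*
$$W(c)\le p(V)\le W(c')+\langle c'-c,\bar x\rangle+\nu/L\qquad\text{for all }c'\ge1/L.\tag{3}$$

**Recoloring.** The next lemma doubles the penalty on monochromatic edges while losing little value. It uses shared randomness, which we remove afterwards.

**Lemma 4.4.** *Given an instance $(H,\sigma)$, a number $\kappa>0$ and $O(\ell)$ shared random bits, one can compute in $O(\mathcal R)$ rounds an instance $(H',\sigma')$ such that*
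$$\begin{aligned}
\mathbb E\,W_{2\kappa}(H',\sigma')&\ge(1-26\gamma)\,W_\kappa(H,\sigma)-O(\ell^2\nu/L)&&\text{if }\kappa\le4\gamma,\\
\mathbb E\,W_{1/2}(H',\sigma')&\ge(\tfrac12-\gamma)\,W_\kappa(H,\sigma)-O(\ell^2\nu/L)&&\text{if }\kappa=8\gamma.
\end{aligned}$$
*Every matching of $H'$ can be lifted in $O(L)$ rounds to a matching of $H$ that is at least as large.*

**Reduction to the Bipartite Case.** Let $\Phi=\nu-|M|$ be the deficiency of $M$.

**Lemma 4.5.** *Given an instance $(H,\sigma)$, one can compute in $O(\mathcal R)$ rounds a matching of $H$ of expected size at least*
$$|M|+\frac{W_{1/2}(H,\sigma)}{144}-\frac{\Phi}{1152}-O(\ell\nu/L).$$

**Maximum Matching Problems.** These lemmas show that a phase removes a constant fraction of the deficiency, up to a small additive error. For $\varepsilon,\delta\in(0,1/4]$, put
$$T(\varepsilon,\delta,\Delta)=\varepsilon^{-1}\Big(\log^8(1/\varepsilon)\,\log\Delta+\big(\log\log(1/\delta)\big)^2\Big).$$

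**Theorem 4.6.** *There is a LOCAL algorithm with private randomness and $O(T(\varepsilon,\delta,\Delta))$ rounds that always outputs a matching. On every $G\in\mathcal F(\Delta)$, this matching has size at least $(1-\varepsilon)\nu(G)$ with probability at least $1-\delta$.*

**Theorem 4.7 (Main theorem).** *For all $\Delta\ge2$ and $\varepsilon,\delta\in(0,1/4]$, there are a uniform distribution $\mu$ on a finite set and parameters $\boldsymbol\theta$ of an rGIN of depth $O(T(\varepsilon,\delta,\Delta))$ with the following property. For every $G\in\mathcal F(\Delta)$, the set $\mathrm{rGIN}_E(G,\mu,\boldsymbol\theta)$ is always a matching, and*
$$\Pr\Big[\,|\mathrm{rGIN}_E(G,\mu,\boldsymbol\theta)|\ge\frac{\nu(G)}{1+\varepsilon}\Big]\ge1-\delta.$$

**Opposite Direction.** The $\Omega(1/\varepsilon)$ lower bound is known for distributed algorithms [4]. We include a short proof for rGINs.

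**Proposition 4.8.** *Let $\varepsilon\le1/4$. Suppose that on every even cycle an rGIN always outputs a matching, and achieves the ratio $1+\varepsilon$ with probability at least $1/2$. Then its depth is at least $3/(16\varepsilon)-1$.*

## 5 Conclusion

We showed that, on graphs of any fixed maximum degree $\Delta\ge2$, the depth that rGINs need for a $(1+\varepsilon)$-approximate maximum matching is $\tilde\Theta(1/\varepsilon)$. The dependence of our bound on the degree is logarithmic. We did not optimize the exponent $8$, and for constant $\varepsilon$ the bound of [3] is better by a factor $\log\log\Delta$. Our results do not cover weighted matchings or the dominating set theorem of [20].

## A More Discussion on Assumptions

As in [20], our theorem concerns the existence of parameters and says nothing about training. The width and the support of $\mu$ depend only on $\Delta,\varepsilon,\delta$, but may be very large. The decoder of [20] also sets $\boldsymbol z_v=0$ when $v$ sees its own feature at another node of its receptive field. Theorem 4.7 and Proposition 4.8 hold with or without this step.

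## B Proofs

### Proof of Lemma 4.1

**A vertex cover.** Let $\Delta'=O(\Delta)$ bound the degrees, and give each edge the value $1/\Delta'$. The *load* of a node is the total value of its edges. Repeatedly add to $U$ all nodes of load at least $1/2$, and double the edges with no end in $U$. Loads stay at most one. After $O(\log\Delta)$ rounds, $U$ is a vertex cover with $|U|\le8\nu(H)$.

**A saddle-point problem.** After rescaling by constants, we may assume $\|y^e\|_1\le1$, $\|s\|_\infty\le1$ and $\|s\|_1\le L$. Give each $v\in U$ one *term* for each incident edge, and one null term that reads no coordinates and has value zero. A term $a$ inherits $S_a,c_a,y^a$ from its edge.

Let $w=(x_a,g_a)_a$ range over the compact convex set on which the $x_a$ of each $v\in U$ form a probability vector, and $g_a=x_as_a$ with $s_a\in S_a$. Define
$$\mathcal L(w,y)=\phi(y)+\sum_a\big(\langle g_a,y^a\rangle-x_ac_a\big),\qquad
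\Omega(z,z')=\mathcal L(w,y')-\mathcal L(w',y),$$
where $z=(w,y)$ and $z'=(w',y')$. The function $\Omega$ is antisymmetric and affine in each argument.

Let $\delta_0$ be a small constant times $|U|/L$. It suffices to find $\bar z=(\bar w,\bar y)$ with
$$\Omega(z,\bar z)\le2\delta_0\quad\text{for all }z.\tag{4}$$
Indeed, put $\xi_v=\max_{e\ni v}h_e(\bar y)_+$ on $U$ and $\xi_v=0$ elsewhere. Let $\bar x_e$ be the sum of $\bar x_a$ over the at most two terms of $e$. Then $\max_w\mathcal L(w,\bar y)=\phi(\bar y)+\sum_v\xi_v$, while $\mathcal L(\bar w,y)\le\phi(y)+\sum_e\bar x_eh_e(y)$.

**The regularizer.** Put $\hat y_j=y_j+1/L$, $\Lambda=1+\ln(1+L)$ and $\omega(u)=(u+1/L)\ln(1+Lu)-u$. Thus $\omega'(u)=\ln(1+Lu)$ and $\omega''(y_j)=1/\hat y_j$. Define the continuous function
$$r(z)=\sum_ax_a\Big(60\Lambda^2\ln x_a+K_a\Big),\qquad K_a=\sum_j\big(\hat y_js_{aj}^2+6\omega(y_j)\big),$$
where $j$ runs over the coordinates of $y^a$. We have $\omega(y_j)\le\Lambda y_j$ and $\hat y_j\omega'(y_j)\le\Lambda y_j$. Hence
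$$\sum_j\hat y_js_{aj}^2\le2,\qquad\sum_j\hat y_j\omega'(y_j)^2\le\Lambda^2,\qquad0\le K_a\le8\Lambda.\tag{5}$$
In particular, $\max r-\min r=O(|U|\ell^2\log\Delta)$.

Consider one term with $x>0$ and a direction $(dx,dg,dy)$. Write
$$\zeta=dx/x,\qquad\dot s=(dg-s\,dx)/x,\qquad A^2=\sum_j\hat y_j\dot s_j^2,\qquad B^2=\sum_jdy_j^2/\hat y_j.$$
The second derivative of this term of $r$, divided by $x$, is
$$60\Lambda^2\zeta^2+2A^2+6B^2+4\sum_jdy_j\,s_j\dot s_j+2\zeta\sum_jdy_j\big(s_j^2+6\omega'(y_j)\big).$$
By Cauchy–Schwarz and (5), the last two summands have absolute values at most $4AB\le A^2+4B^2$ and $15\Lambda|\zeta|B\le57\Lambda^2\zeta^2+B^2$, respectively. The Hessian form of $r$ therefore satisfies
$$\|dz\|_z^2\ge\sum_ax_a\big(3\zeta_a^2+A_a^2+B_a^2\big).\tag{6}$$
So $r$ is convex.

Let $J(dz,dz')=\sum_a(\langle dg_a,dy'^a\rangle-\langle dg'_a,dy^a\rangle)$ be the bilinear part of $\Omega$. Since $dg=x(\dot s+\zeta s)$, each term has $|\langle dg,dy'\rangle|\le x(A+\sqrt2|\zeta|)B'$. Together with (6), this gives
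$$|J(dz,dz')|\le2\|dz\|_z\|dz'\|_z.\tag{7}$$

For three points, put $\mathcal A=\Omega(z_1,z_2)+\Omega(z_2,z_3)+\Omega(z_3,z_1)=J(z_2-z_1,z_3-z_1)$. We claim
$$r(z_1)+r(z_2)+r(z_3)-3r\Big(\frac{z_1+z_2+z_3}3\Big)\ge\frac{|\mathcal A|}{14}.\tag{8}$$
By continuity, assume that all $x_a$ are positive. Parametrize the triangle affinely by a planar equilateral triangle of inradius one, which has area $3\sqrt3$. Applying (7) to two orthonormal directions shows that the Laplacian of $r$ in this plane is at least $|\mathcal A|/(6\sqrt3)$. The mean of $r$ on the inscribed circle thus exceeds its value at the center by at least $|\mathcal A|/(24\sqrt3)$. By convexity, this mean is at most the average over the three corners. Since $8\sqrt3<14$, we obtain (8).

**The outer iteration.** Let $\Psi_t(z)=\sum_{i\le t}\Omega(z,z_i)-28r(z)$, with maximum $\Psi_t^*$. Let $z'$ maximize $\Psi_t$ up to an error $\delta_0$. Let $z_{t+1}=z''$ maximize $\Psi_t+2\Omega(\cdot,z')$ up to an error $\delta_0$. For every $z$, the choice of $z''$ and (8) give
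$$\Psi_t(z)+2\Omega(z,z')\le\Psi_t(z'')+2\Omega(z'',z')+\delta_0,$$
$$\Psi_t(z)+\Psi_t(z'')+\Psi_t(z')+2\big(\Omega(z,z'')+\Omega(z'',z')+\Omega(z',z)\big)\le3\Psi_t^*.$$
Add these and use $\Psi_t(z')\ge\Psi_t^*-\delta_0$. The result is $\Psi_{t+1}^*\le\Psi_t^*+\delta_0$. The average $\bar z$ of $z_1,\dots,z_t$ therefore satisfies
$$\Omega(z,\bar z)\le\delta_0+28(\max r-\min r)/t.$$
So (4) holds after $O(L\ell^2\log\Delta)$ iterations.

**The inner iteration.** It remains to minimize, in $O(\ell)$ rounds and up to an error $\delta_0/28$, a function $F$ equal to $r$ plus a linear function with locally stored coefficients.

For fixed $y$, the minimization over $w$ splits over the nodes of $U$. A minimizer $w(y)$ has $x_a(y)$ proportional, within each node, to $\exp(-m_a(y)/(60\Lambda^2))$. Here $m_a(y)$ is the minimum over $s_a$ of $K_a$ plus a function independent of $y$. By (5), $m_a(y)$ varies by at most $8\Lambda$. Fix any $y_0\in Y$ and put $x^\circ=x(y_0)$. Then
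$$x^\circ/2\le x(y)\le2x^\circ\qquad\text{for all }y\in Y.$$

Let $D$ be the Bregman divergence of $\varphi(y)=\sum_ax_a^\circ\sum_j\omega(y_j)$. Iterate
$$w_k=w(y_k),\qquad\nabla_k=\nabla_yF(w_k,y_k),\qquad y_{k+1}\in\arg\min_{y\in Y}\big\{\langle\nabla_k,y\rangle+12D(y,y_k)\big\}.$$
The last minimization splits over the blocks, so a step takes $O(1)$ rounds.

Let $(w^*,y^*)$ minimize $F$, with value $F^*$. Put $F_k=F(w_k,y_k)$ and $D_k=D(y^*,y_k)$. From $x(y_k)\le2x^\circ$ and the optimality of $y_{k+1}$,
$$\begin{aligned}
F_{k+1}&\le F_k+\langle\nabla_k,y_{k+1}-y_k\rangle+12D(y_{k+1},y_k)\\
&\le F_k+\langle\nabla_k,y^*-y_k\rangle+12D_k-12D_{k+1}.
\end{aligned}$$
On the segment from $(w_k,y_k)$ to $(w^*,y^*)$ we have $x\ge x^\circ/2$, so $F-\varphi/2$ is convex there by (6). Since $w_k$ is optimal for $y_k$, this yields
$$F^*\ge F_k+\langle\nabla_k,y^*-y_k\rangle+D_k/2.$$
Hence $0\le F_{k+1}-F^*\le11.5D_k-12D_{k+1}$, and $D_k$ decays geometrically. As $D_0\le2\Lambda|U|$, $O(\ell)$ steps suffice. ∎

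### Proof of Lemma 4.2

Apply Lemma 4.1 with $y_v\in[0,1]$, $\phi(y)=\sum_vy_v$ and $h_{uv}=1-y_u-y_v$. The vector $\bar y+\xi$ is a fractional vertex cover, so its sum is at least $\nu(H)$. Write $\bar x(v)$ for the load of $v$, and let $y$ indicate the nodes of load above one. We obtain
$$\sum_e\bar x_e-\sum_v(\bar x(v)-1)_+\ge(1-1/L)\nu(H).$$
Each overloaded node trims its excess from its edges. This gives a fractional matching $x$ of size at least $(1-1/L)\nu(H)$.

Round each value independently, preserving its expectation, to an adjacent multiple of $L^{-2}$. The new load $X_v$ has variance at most $x(v)/L^2$. If $x(v)\le1/2$, then $(X_v-1)_+\le(X_v-x(v))^2$. Otherwise $\mathbb E(X_v-1)_+\le1/L$. In both cases the expected excess is at most $2x(v)/L$. Trimming again, in multiples of $L^{-2}$, loses $O(\nu(H)/L)$ in expectation.

Now suppose that all values are multiples of $u=2^{-i}$, where $i\ge1$. At most $\nu(H)/u$ edges carry an odd multiple. Pair these edges at each node, leaving at most one unpaired. This splits them into trails. Mark each of these edges with probability $1/L$. Then also mark all edges in unmarked pieces of trails that have more than $2L\ell+1$ edges. An edge is marked with probability at most $1/L+2(1-1/L)^{L\ell}\le3/L$.

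Subtract $u$ from each marked edge. Along each remaining piece, alternately add and subtract $u$, starting with an addition. Closed pieces have even length because $H$ is bipartite. A pair of edges never increases the load of its node. A node with an unpaired edge had load at most $1-u$. We thus obtain a fractional matching in multiples of $2u$, in $O(L\ell)$ rounds and with expected loss at most $3\nu(H)/L$. After $2\ell$ such steps it is integral. ∎

### Edmonds' search

Let $\lambda_e\ge1/L$ on unmatched edges and $\lambda_e=0$ on $M$. Assume $\lambda(P)\ge1$ for all augmenting paths. We recall the primal-dual search for a shortest augmenting path [7, 10], in continuous time.

The search grows alternating trees from all free nodes. A node is *outer*, *inner* or *unreached*. The outer nodes are partitioned into *blossoms*, which may be singletons. Initially the free nodes are outer and all other nodes are unreached. At time $t$, let $\Pi_v$ be the time that $v$ has spent outer minus the time it has spent inner. Let $z_{uv}$ be the time that $u$ and $v$ have spent in a common blossom. An edge is *tight* if
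$$\rho_{uv}=\lambda_{uv}-\Pi_u-\Pi_v+2z_{uv}$$
is zero. Tight edges trigger three kinds of step.

- If a tight edge joins an outer node to an unreached node $v$, then $v$ becomes inner and $v'$ becomes outer.
- If it joins two blossoms of one tree, the odd cycle it closes is shrunk to one blossom. The inner nodes of the cycle become outer.
- If it joins blossoms of different trees, the search stops.

No blossom is ever expanded. For an augmenting or even path $P$, let $\operatorname{def}_s(P)$ be the number of edges of $M$ inside blossoms at time $s$, minus the corresponding number for $M\oplus P$. We use the following standard invariants of the search.

- **(E1)** Each blossom $B$ has a base $b$, and $M$ matches $B\setminus\{b\}$ perfectly. For every $v\in B$, the tight edges in $B\setminus\{v\}$ contain a perfect matching. The bases are exactly the free nodes and the mates of inner nodes. In particular, $\operatorname{def}_s(P)\ge0$.
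- **(E2)** $\rho\ge0$, and all edges of $M$ are tight.
- **(E3)** Each outer node $v$ has an even path $P$ of tight edges in its tree, with $\operatorname{def}_s(P)=0$ for all $s\le t$. This path meets the blossom of $v$ in a final segment that starts at the base.

Sum the definition of $\rho$ over $M\oplus P$, and subtract its sum over $M$. This gives
$$\lambda(P)=\rho(P)+2\int_0^t\operatorname{def}_s(P)\,ds+\begin{cases}2t&\text{if }P\text{ is augmenting},\\ t-\Pi_v&\text{if }P\text{ is an even path to }v.\end{cases}\tag{9}$$
Let $d(v)\in[0,\infty]$ be the least $\lambda$-length of an even path to $v$.

**Lemma B.1.** *The search does not stop before time $1/2$, and the following hold for $t<1/2$.*

1. *$d(v)\ge t-\Pi_v$, with equality for outer $v$.*
2. *If $v$ lies in a blossom with base $b$, then $\Pi_v\le\Pi_b$, and $v$ is within $2L$ hops of $b$.*
3. *Suppose that all $\lambda_e$ are multiples of $1/L$. Then steps occur only at multiples of $1/(2L)$. If $t$ is an odd multiple of $1/(4L)$, all $\Pi_v$ are multiples of $1/(4L)$, and these values and the blossoms at time $t$ can be computed in $O(L)$ rounds.*

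*Proof.* Part 1 follows from (9) and (E3). A tight edge $uv$ between blossoms of different trees gives an augmenting path of length $d(u)+\lambda_{uv}+d(v)=2t$, so it requires $t\ge1/2$.

The path in (E3) passes through $b$, so $d(b)\le d(v)$. Also $d(v)\le2t<1$, so this path has at most $2L$ edges. This proves part 2.

For part 3, free nodes have $\Pi_v=t$. We claim that matched nodes have
$$\Pi_v=\max\big\{t-d(v),\ \min\{0,\,d(v')-t\}\big\}.\tag{10}$$
If $v$ is unreached, both sides vanish by part 1. If $v$ is inner, then $\Pi_v=-\Pi_{v'}=d(v')-t\le0$, and $\Pi_v\ge t-d(v)$. If $v$ is outer, then $\Pi_v=t-d(v)$, and tightness of $vv'$ gives $\Pi_v\ge-\Pi_{v'}$. The last quantity equals $d(v')-t$ when $v'$ is outer, and is nonnegative when $v'$ is inner. This proves (10).

Every step changes the slope of some $\Pi_v$, so (10) gives both divisibility claims. The formula is unchanged if $d$ is replaced by $\min(d,1)$, which is determined within $2L$ hops. Thus each node can compute $\Pi_v$ and, from its slope, its state.

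Finally, $\Pi_u+\Pi_v>\lambda_{uv}$ implies $z_{uv}>0$, so $u$ and $v$ share a blossom. Conversely, each blossom is connected by tight edges. When no step occurs at time $t$, these have $z_{uv}>0$ and satisfy the strict inequality. The nonsingleton blossoms are therefore the components formed by the edges with $\Pi_u+\Pi_v>\lambda_{uv}$. By part 2, they can be found in $O(L)$ rounds. ∎

### Proof of Lemma 4.3

Apply Lemma 4.1 to the unmatched edges of $H$, with one block per cell. For each node $v$ of the cell, the block contains a number $q_v\in[0,1]$ and a vector $\pi_v\in\mathbb R_{\ge0}^V$. We require $\|\pi_v\|_1\le1$, support within $2L$ hops of $v$, and
$$\pi_v=\tfrac12\mathbf 1_{\{v\}}\ \text{ for free }v,\qquad\pi_v(b)=\pi_{v'}(b)\ \text{ for matched }v\text{ and }b\notin\{v,v'\}.$$
Put $\iota_v=\pi_{v'}(v')$ for matched $v$, and $\iota_v=0$ for free $v$. Let $\phi=q(V)$ and
$$h_{uv}=\|\pi_u-\pi_v\|_{(2L)}-\iota_u-\iota_v-q_u-q_v-c_{uv}.$$
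Here $\|\cdot\|_{(2L)}$ is the sum of the $2L$ largest absolute coordinates. It is the maximum of $\langle s,\cdot\rangle$ over $\|s\|_\infty\le1$ and $\|s\|_1\le2L$, so the hypotheses of Lemma 4.1 hold. We output $p=\bar q+\xi$ and $\bar x$.

**Feasibility.** Let $P$ be augmenting. If $|P|>L$, then $c(P)>1$. Otherwise $P$ has at most $2L$ nodes. Starting from a node $b$ of $P$, follow $P$ in the direction of the unmatched edge at $b$. This walk ends at a free node other than $b$, where coordinate $b$ vanishes. It does not use the matched edge at $b$, so coordinate $b$ changes only across unmatched edges. Thus
$$\sum_{uv\in P\setminus M}|\pi_u(b)-\pi_v(b)|\ge\pi_b(b).$$
Sum this over the nodes $b$ of $P$, and use $\sum_{b\in P}\pi_b(b)=1+\sum_{v\in P}\iota_v$. We get
$$\xi(P)\ge\sum_{e\in P\setminus M}h_e(\bar y)\ge1-\bar q(P)-c(P).$$
So $p$ is feasible, and $W(c)\le p(V)$.

**The upper bound.** Given $c'$, let $q\in[0,1]^V$ be optimal in (1) for $c'$. Run Edmonds' search until time $1/2$ with $\lambda_{uv}=c'_{uv}+q_u+q_v$. Let $\pi_v(b)$ be the time that $v$ spends in a blossom with base $b$. By (E1) and Lemma B.1(2), this defines a point $y\in Y$.

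The norm $\|\pi_v\|_1$ is the time that $v$ spends outer, and $\iota_v$ is the time it spends inner. Also $\|\pi_u-\pi_v\|_1\le\|\pi_u\|_1+\|\pi_v\|_1-2z_{uv}$. By (E2),
$$h_{uv}(y)\le\Pi_u+\Pi_v-2z_{uv}-q_u-q_v-c_{uv}\le c'_{uv}-c_{uv}.$$
Since $\phi(y)=W(c')$, Lemma 4.1 gives (3). ∎

### Proof of Lemma 4.4

**Construction.** Compute prices $p$ for $c=c_\kappa$ by Lemma 4.3. On unmatched edges, let $\lambda_{uv}$ be $c_{uv}+p_u+p_v$ rounded up to a multiple of $1/L$. Use the shared bits to choose, independently and uniformly,

- an odd multiple $t$ of $1/(4L)$ in $(1/2-\gamma^2,\,1/2)$;
- an odd multiple $\tau$ of $1/(8L)$ in $(0,\gamma)$.

Compute $\Pi$ and the blossoms at time $t$ by Lemma B.1. Let $\hat v$ be the base of the blossom of $v$ if $v$ is outer, and let $\hat v=v$ otherwise.

We replace each blossom $B$, with base $b$, by a tree. Contract the matched pairs inside $B$, and take a breadth-first spanning tree of the resulting graph rooted at $b$. In each pair, call one node the *entry* and the other the *exit*. The base is also an exit. Reattach each tree edge so that it joins the exit of the parent to the entry of the child. Delete the other unmatched edges inside $B$. Reattach every unmatched edge that leaves $B$ from a pair to the exit of that pair. The result is $H'$.

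For each node $v$ that is not an entry, set
$$\sigma'(v)=\operatorname{sign}\big(\Pi_{\hat v}+\tau\sigma(\hat v)\big).$$
The argument is nonzero by Lemma B.1(3). Give each entry the color opposite to its mate. Free nodes get $+1$, since $t>\tau$. A matched edge that is not inside a blossom has $\Pi_v=-\Pi_{v'}$, so its ends get opposite colors. All edges of $H'$ inside a blossom are properly colored.

**Lifting.** Take a matching of $H'$ with $j_B$ edges leaving the blossom $B$. Every edge of $H'$ that meets $B$ contains an exit of $B$, and there are $(|B|+1)/2$ exits. So the matching has at most $(|B|-1)/2-(j_B-1)_+$ edges inside $B$.

Each blossom discards all but one of its leaving edges. The surviving edges return to their original ends. By (E1), each blossom can then be filled with $(|B|-1)/2$ edges of $H$ that avoid its surviving edge. This compensates for all discarded edges. In particular $\nu(H')\le\nu(H)$, so $(H',\sigma')$ is an instance.

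**Most paths are good.** Let $f$ be an optimal packing for $c$, and put $\operatorname{ex}(P)=\lambda(P)-1\ge0$. By (2), and by (3) with $c'=c$,
$$\sum_Pf_P\operatorname{ex}(P)\le p(V)-W(c)+2\nu/L\le3\nu/L.\tag{11}$$
Fix $P$. Letting the time in (9) tend to $1/2$ gives $\int_0^{1/2}\operatorname{def}_s(P)\,ds\le\operatorname{ex}(P)/2$. The integrand is constant between multiples of $1/(2L)$. Hence
$$\Pr[\operatorname{def}_t(P)>0]\le\operatorname{ex}(P)/(2\gamma^2).$$

Suppose that $\operatorname{def}_t(P)=0$. Inside each blossom, both $M$ and $M\oplus P$ then cover all nodes but one. Their symmetric difference has no cycle. So $P$ either avoids the blossom or meets it in a single segment with an even number of edges and one end at the base.

Let $u_1v_1,\dots,u_mv_m$ be the unmatched edges of $P$ that are not inside blossoms, listed and directed along $P$. Then $\hat u_1$ and $\hat v_m$ are free, and $\hat v_j$ is the mate of $\hat u_{j+1}$. We may therefore define, for $0\le j\le m$,
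$$a_j=\Pi_{\hat u_{j+1}}=-\Pi_{\hat v_j},\qquad s_j=\sigma(\hat u_{j+1})=-\sigma(\hat v_j),$$
using whichever expression exists at $j=0$ and $j=m$. We have $a_0=t$ and $a_m=-t$. By Lemma B.1(2), and since $z_{u_jv_j}=0$,
$$a_j-a_{j-1}\le-\Pi_{u_j}-\Pi_{v_j}\le\rho_{u_jv_j}.$$
By (9), the upward steps of this sequence have total size at most $\lambda(P)-2t\le\operatorname{ex}(P)+2\gamma^2$. The $a_j$ are multiples of $1/(4L)$. Given $t$, the probability that an upward step crosses $\tau$ or $-\tau$ is thus at most $(\operatorname{ex}(P)+2\gamma^2)/\gamma$.

Call $P$ *good* if $\operatorname{ex}(P)\le\gamma$, $\operatorname{def}_t(P)=0$, and no such crossing occurs. Adding the three bounds, $P$ fails to be good with probability at most $2\gamma+\operatorname{ex}(P)/\gamma^2$. Since $\sum_Pf_P\ge W(c)$, (11) gives
$$\mathbb E\sum_{P\text{ good}}f_P\ge(1-2\gamma)W(c)-\frac{3\nu}{L\gamma^2}.\tag{12}$$

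**Good paths have few monochromatic edges.** In a good path $P$, replace each segment inside a blossom by the corresponding tree path. This gives an augmenting path $P'$ of $H'$. We have $|P'|\le|P|$, because the trees are breadth-first. Every good path that meets a blossom uses its base, so the paths $P'$ with weights $f_P$ form a packing.

The image of $u_jv_j$ is monochromatic exactly when $a_{j-1}+\tau s_{j-1}$ and $a_j+\tau s_j$ have different signs. No other edge of $P'$ is monochromatic. The sequence $(a_j)$ is first above $\tau$, then in $(-\tau,\tau)$ on a possibly empty interval $j_0\le j\le j_1$, and then below $-\tau$. On the middle interval the sign is $s_j$. Let $k$ be the number of changes of $s_j$ within it. The path $P'$ has one monochromatic edge if $k=0$, and at most $k+2$ otherwise. In either case it has at most $1+2k$.

Suppose $k>0$. If $s_{j-1}\ne s_j$, the segment of $P$ from $\hat u_j$ to $\hat v_j$ has an odd number of edges, and its ends have the same old color. It therefore contains an old monochromatic edge, whose length is at least $\kappa$. These $k$ segments are disjoint and lie between $\hat u_{j_0+1}$ and $\hat v_{j_1}$. The two remaining parts of $P$ are even paths to these two nodes. Each has length at least $t-\tau$, by Lemma B.1(1). Thus
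$$k\kappa\le\lambda(P)-2(t-\tau)\le\gamma+2\gamma^2+2\gamma\le4\gamma.$$

If $\kappa\le4\gamma$, then $c_{2\kappa}(P')\le2\kappa(1+2k)+|P|/L\le24\gamma+|P|/L$. If $\kappa=8\gamma$, then $k=0$ and $c_{1/2}(P')\le1/2+|P|/L$. Both inequalities of the lemma now follow from (12) and (2). ∎

### Proof of Lemma 4.5

**A bound on packings.** We first show that, in any multigraph $Q$ containing $M$,
$$\text{every packing has total weight at most }3(\nu(Q)-|M|).\tag{13}$$
By the Tutte–Berge formula, there is a node set $A$ with $\nu(Q)=|A|+\sum_K\lfloor|K|/2\rfloor$, where $K$ ranges over the components of $Q-A$. So $\nu(Q)-|M|=j_A+\sum_Kj_K$. Here $j_A$ counts the free nodes of $A$ and the edges of $M$ inside $A$, and $j_K=\lfloor|K|/2\rfloor-|M\cap E(K)|$.

Augmenting along a path decreases one of these nonnegative terms. To decrease $j_A$, the path must meet one of at most $2j_A$ nodes. To decrease $j_K$, we need $j_K\ge1$, and the path must meet one of the at most $2j_K+1\le3j_K$ nodes of $K$ that are not matched inside $K$. Hence at most $3(\nu(Q)-|M|)$ nodes meet all augmenting paths, which proves (13).

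**The algorithm.** The first monochromatic edge of an augmenting path has both ends colored $+1$. A path using an edge with both ends colored $-1$ thus costs more than one under $c=c_{1/2}$. We delete all such edges, which does not change $W=W_{1/2}(H,\sigma)$. Let $F$ be the set of remaining monochromatic edges. Then $H_0=H-F$ is bipartite, and $M$ covers its negative side.

Compute $\bar x$ for $c$ by Lemma 4.3. Taking $c'\equiv1/L$ in (3) and using (13), we get
$$\bar x(F)\le6\Phi+2\nu/L.\tag{14}$$
Put each $e\in F$ into $S$ independently with probability $\alpha\bar x_e$, where $\alpha=1/288$. Form a bipartite graph $H_S$ from $H_0$ by attaching, for each $uv\in S$, one new leaf to $u$ and another to $v$.

Apply Lemma 4.2 to $H_S$. Whenever both leaves of some $uv\in S$ are matched, replace their two edges by $uv$. Discard all other leaf edges. This gives a matching of $H$ and loses at most $|S|$ edges.

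**Analysis.** Let $R(S)=\nu(H_S)-|M|$ and $g(S)=R(S)-|S|$. The number $\nu(H_S)$ is the rank, in a transversal matroid, of the negative side together with the leaves of $S$. So $R$ is monotone and submodular, and $R(\emptyset)=0$. Each edge increases $R$ by at most two. By (14), $\mathbb E\,\nu(H_S)=O(\nu)$. The output therefore has expected size at least $|M|+\mathbb Eg(S)-O(\ell\nu/L)$.

Let $F'=\{e\in F:R(S+e)-R(S)\le1\}$, which contains $S$. Take a maximum matching $N$ of $H_0+F'$, and put $Z=N\cap F'$. Replacing each edge of $Z$ by its two leaf edges, and then using submodularity, we find
$$|N|+|Z|-|M|\le R(Z)\le R(S)+|Z|.$$
Thus $\nu(H_0+F')-|M|\le2|S|$.

Let $c'$ be $1+1/L$ on $F\setminus F'$ and $1/L$ elsewhere. Only paths in $H_0+F'$ contribute to $W(c')$, so $W(c')\le6|S|$ by (13). Now (3) gives
$$\bar x(F\setminus F')-\bar x(F')\ge2W-12|S|-2\nu/L.$$

By submodularity, $g(S)\ge\sum_{e\in S}(g(S)-g(S-e))$. The difference $g(S+e)-g(S-e)$ does not depend on whether $e\in S$. It equals $1$ for $e\notin F'$, and it is always at least $-1$. Consequently,
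$$\mathbb Eg(S)\ge\alpha\,\mathbb E\big[\bar x(F\setminus F')-\bar x(F')\big]\ge2\alpha W-72\alpha^2\Phi-O(\nu/L),$$
where we used $\mathbb E|S|=\alpha\bar x(F)$ and (14). Substituting $\alpha=1/288$ finishes the proof. ∎

### Proof of Theorem 4.6

**With shared randomness.** The symmetric difference of $M$ with a maximum matching contains $\Phi$ disjoint augmenting paths. They have at most $\nu$ unmatched edges in total. So Algorithm 1 starts with $W_{1/L}\ge\Phi-2\nu/L$.

The algorithm applies Lemma 4.4 at most $\ell$ times, and $(1-26\gamma)^\ell(1/2-\gamma)\ge1/4$. Its final instance therefore has $\mathbb EW_{1/2}\ge\Phi/4-O(\ell^3\nu/L)$. By Lemma 4.5, the deficiency $\Phi'$ after the phase satisfies
$$\mathbb E\Phi'\le\Big(1-\frac1{1152}\Big)\Phi+O(\ell^3\nu/L).$$
Start from the empty matching and run $1152\ell$ phases. This takes $O(L\ell^5\log\Delta)$ rounds, uses $O(\ell^3)$ shared bits, and leaves expected deficiency $O(\ell^3\nu/L)$.

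**Removing shared randomness.** Two matchings $M_1,M_2$ can be *merged* in $O(k)$ rounds. Augment $M_1$ along every component of $M_1\oplus M_2$ that is an augmenting path for $M_1$ with at most $k$ edges of $M_2$. At most $\nu/k$ components contain more than $k$ edges of $M_2$. The result thus has size at least $\max(|M_1|,|M_2|)-\nu/k$.

Run the algorithm in parallel for all $2^{O(\ell^3)}$ values of the shared bits. For at least one value, the expected deficiency is $O(\ell^3\nu/L)$. Merge all outputs along a balanced binary tree, with $k=L$. The tree has depth $O(\ell^3)$, so this takes $O(L\ell^3)$ rounds and loses $O(\ell^3\nu/L)$ edges relative to the best output. For a suitable $L=\Theta(\varepsilon^{-1}\log^3(1/\varepsilon))$, the expected deficiency is at most $\varepsilon\nu/4$. The number of rounds is $O(\varepsilon^{-1}\log^8(1/\varepsilon)\log\Delta)$.

**Amplification.** Run $\lceil\log(1/\delta)\rceil$ independent copies. By Markov's inequality, with probability at least $1-\delta$ one of them has deficiency at most $\varepsilon\nu/2$. Merge the copies along a binary tree of depth $h=O(\log\log(1/\delta))$, with $k=\lceil2h/\varepsilon\rceil$. This loses at most $\varepsilon\nu/2$ further edges and takes $O(h^2/\varepsilon)$ rounds. ∎

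### Proof of Theorem 4.7

We use the following consequence of [23], also stated in [20]. For bounded degree and a finite feature set, some GIN of depth $k$ gives distinct embeddings to nodes with distinct depth-$k$ unfolding trees. There are finitely many such trees, so the last perceptron can realize any function of the tree. If the features within $k$ hops of $v$ are distinct, the tree determines the labeled $(k-1)$-hop neighborhood of $v$.

Take the algorithm of Theorem 4.6 with parameters $\varepsilon/4$ and $\delta/2$, and let it use $T_0$ rounds. Each node makes at most $K=K(\Delta,\varepsilon,\delta)$ random decisions. Implement each decision by comparing a fresh uniform number in $[0,1]$ with a threshold. Let one more uniform number serve as the identifier. The feature $r_v$ encodes the first $B$ bits of each of these $K+1$ numbers, so it is uniform on a finite set.

A GIN of depth $T_0+2$ lets each node $v$ simulate the algorithm on its neighborhood with the truncated numbers. The node obtains either the feature $m_v$ of a proposed partner or no proposal. If its tree does not describe a neighborhood with distinct identifiers, it makes no proposal.

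Index the output coordinates by unordered pairs of features. Let $\boldsymbol z_v$ be the unit vector of $\{r_v,m_v\}$ if $v$ and its neighbors have pairwise distinct features and $m_v$ is the feature of a neighbor. Otherwise let $\boldsymbol z_v=0$. If $uv$ is selected, then $\{r_u,m_u\}=\{r_v,m_v\}$ and $r_u\ne r_v$. Hence $m_v=r_u$, which determines $u$ among the neighbors of $v$. So the output is always a matching.

Call $v$ *unreliable* if, within $T_0+2$ hops, two truncated identifiers coincide or some number is within $2^{-B}$ of its threshold in the exact run. By induction over the rounds, every other node reproduces its exact output. The probability that $v$ is unreliable is at most $C\,2^{-B}$, where $C$ depends only on $\Delta,\varepsilon,\delta$.

The ends of a maximum matching dominate $G$, so $|V|\le2\Delta\nu$. By Markov's inequality, a large enough $B=B(\Delta,\varepsilon,\delta)$ leaves at most $\varepsilon\nu/4$ unreliable nodes with probability at least $1-\delta/2$. Every edge of the exact output with two reliable ends is selected. With probability at least $1-\delta$, the output therefore has size at least $(1-\varepsilon/2)\nu\ge\nu/(1+\varepsilon)$. ∎

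### Proof of Proposition 4.8

Let the depth be $T$. On a long even cycle with $n$ nodes, let $X_i$ indicate that the $i$-th edge is selected. The probability $a=\Pr[X_i=1]\le1/2$ depends on neither $i$ nor $n$. Indicators at cyclic distance at least $2T+2$ are independent.

By Chebyshev's inequality, $\frac1n\sum_iX_i$ tends to $a$ in probability. Hence $2a\ge1/(1+\varepsilon)$. So $a\ge1/4$, and a node is unmatched with probability $1-2a\le\varepsilon$.

If all $2T+2$ nodes between edge $0$ and edge $2T+2$ are matched, the indicators alternate, and $X_0=X_{2T+2}$. Therefore
$$\tfrac38\le2a(1-a)=\Pr[X_0\ne X_{2T+2}]\le(2T+2)\varepsilon,$$
which gives $T\ge3/(16\varepsilon)-1$. ∎
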